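# Capacity and connection strengths of the optimally diluted perceptron in the sparse limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuron that may keep only $k$ of its $N$ potential connections stores the most memories when it selects these connections together with their strengths. Replica-symmetric theory predicts that this optimum has no weak connections. We solve the model rigorously for unbiased binary associations, an adjustable threshold and zero robustness, in the sparse limit $k/N\to0$, $k=N^{1-o(1)}$. The capacity per connection is $\log_2(N/k)+\log_2\log_2(N/k)+C_*+o(1)$, with an explicit constant $C_*$. At capacity, the nonzero strengths of every solution approach one explicit distribution. This distribution has bounded support and no gap, and its density vanishes linearly at zero. Fixing the signs of the connections costs one association per connection, and imposing a small gap of relative width $\gamma$ costs an amount of order $\gamma^2$. These results follow from a formula for the capacity attainable with any prescribed distribution of strengths.

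## INTRODUCTION

The distribution of synaptic strengths is one of the few predictions of optimal storage theory that can be compared directly with measurements [1]. For an unconstrained perceptron, the capacity is two associations per input and the strengths are Gaussian [2,3]. Neurons, however, realize only a small fraction of their potential connections, and pruned artificial networks do the same. Two questions therefore arise. How much can be stored when the connections are chosen optimally, and what strengths do the chosen connections have?

Bouten et al. [4] introduced this $\ell_0$-constrained problem and treated it under the assumption of replica symmetry. Baig and Stepanyants [5] extended the calculation to combinations of biologically motivated constraints. In their solution the optimal strengths follow a Gaussian with its center removed. This observation led them to propose *gap* constraints, which forbid weak connections, as a local substitute for $\ell_0$. The problem is nonconvex, so replica symmetry is not assured. Xu, Ohzeki and Kabashima [6] recently gave a different replica calculation, based on counting feasible supports, and found that their solution is itself unstable near capacity. Prescribed weight distributions have also been studied with replicas [7]. Rigorous results for neighboring models include sparse regression with binary coefficients [8] and the free energies of dense perceptrons [9]. They do not determine the optimal strengths considered here. Cover's formula and a union bound over supports bound the capacity from above, but they too leave the strengths undetermined.

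In this study, we answer both questions in the sparse limit. The answer is governed by an information constraint: no group of connections can convey more information about the outputs than was needed to select it. The optimal perceptron saturates this constraint for its strongest fraction $s$ of connections, for every $s$ at once. This fixes the distribution of strengths.

**Memory storage with a limited number of connections**

Let the inputs $X_j^\mu$ and outputs $y^\mu$ be independent and uniform on $\{0,1\}$. A *solution* for $m$ associations is a vector $J\in\mathbb R^N$ such that, for some threshold $h$,

$$(2y^\mu-1)\Big(\sum_{j=1}^N J_jX_j^\mu-h\Big)>0\quad(\mu=1,\dots,m),\qquad \|J\|_0\le k. \tag{1}$$

The capacity $M$ is the largest $m$ for which a solution exists. Since $h$ is adjustable, an additional $\ell_1$ constraint only sets the scale of $J$. All results assume

$$N\to\infty,\qquad p=k/N\to0,\qquad k=N^{1-o(1)}. \tag{2}$$

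Because $p$ may decrease arbitrarily slowly, this covers the customary order of limits, $N\to\infty$ followed by $p\to0$. "With high probability" (w.h.p.) means with probability tending to one. We parametrize the load by

$$m(c)=\lfloor k(\Lambda+\log_2\Lambda+c)\rfloor,\qquad \Lambda=\log_2(N/k).$$

The distribution of strengths, $\nu_J$, is the empirical law of the numbers $\sqrt k\,J_j/\|J\|_2$ over the support of $J$, padded with zeros to $k$ entries. Distances between laws are quadratic Wasserstein distances, $W_2$.

**Capacity and connection strengths at the optimum**

Let $Z$ be a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$, and let $H_2$ be the binary entropy in bits. Define

$$I(t)=1-\mathbb E\,H_2\Big(\Phi\Big(Z\sqrt{\tfrac{t}{1-t}}\Big)\Big),\qquad 0\le t<1, \tag{3}$$

and $I(1)=1$. This is the information about the sign of a Gaussian sum contained in a partial sum that carries a fraction $t$ of its variance. The function $I$ is increasing and strictly convex. Let $\rho_*$ be the probability density on $(0,\sqrt{\pi\ln2})$ defined by

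$$\int_{a>I'(t)^{-1/2}}\rho_*(a)\,da=I(t),\qquad 0\le t<1. \tag{4}$$

Let $\nu_*$ be the symmetric law with density $\rho_*(|a|)/2$, and put

$$C_*=\frac1{\ln2}\Big(2-\frac12\ln\frac{\pi e}{2}-\int\rho_*\ln\rho_*\,da\Big). \tag{5}$$

Numerical quadrature, which the proofs do not use, gives $C_*\approx2.19$.

**Theorem 1 (capacity).** *In the limit (2), $M/k-\Lambda-\log_2\Lambda\to C_*$ in probability.*

**Theorem 2 (strengths).** *For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p. in the limit (2), every solution for $m(C_*-\delta)$ associations satisfies $W_2(\nu_J,\nu_*)\le\varepsilon$. Moreover, $\rho_*(a)/a$ tends to a positive constant as $a\to0$.*

In particular, Theorem 2 applies to all solutions at the capacity $M$.

For comparison, the replica-symmetric solution [4,5] retains the Gaussian tails $|Z|>z_p$, where $2\Phi(-z_p)=p$, and gives $M/N=2\,\mathbb E[Z^2;|Z|>z_p]$. As $p\to0$, this overestimates the capacity by the factor $4\ln2$. It also predicts that all normalized magnitudes approach 1. The true magnitudes fill the interval $(0,\sqrt{\pi\ln 2})$, and a fraction of order $a^2$ of them lies below $a$.

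**The cost of sign and gap constraints**

*Sign* constraints require $g_jJ_j\ge0$, where the signs $g_j=\pm1$ are fixed independently of the associations. A *gap* constraint of relative width $\gamma$ requires $|J_j|\ge\gamma\|J\|_1/k$ whenever $J_j\neq0$. In the notation of [5], $\gamma=p\Delta/w$.

**Theorem 3 (additional constraints).** *The following hold in the limit (2).*

*(a) With sign constraints added to (1), Theorem 1 holds with $C_*-1$ in place of $C_*$.*

*(b) With a gap of fixed relative width $\gamma\in(0,1)$ added to (1), Theorem 1 holds with a finite constant $C_\gamma<C_*$, given by Eq. (8). Furthermore, $C_*-C_\gamma=\Theta(\gamma^2)$ as $\gamma\to0$, and $C_\gamma\to-\infty$ as $\gamma\to1$.*

**Capacity with a prescribed distribution of strengths**

For a law $\nu$ on $\mathbb R$ with unit second moment, let $a_\nu$ be the decreasing quantile function of $|a|$. The strongest fraction $s$ of connections carries the share $t_\nu(s)=\int_0^s a_\nu(r)^2dr$ of the variance. Let $\mathcal A$ be the set of such laws that satisfy

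$$I(t_\nu(s))\le s\qquad\text{for all }s\in[0,1]. \tag{6}$$

We call these laws *admissible*. By Eq. (4), $\nu_*$ satisfies (6) with equality throughout. Define

$$D(\nu)=\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,1)\big),\qquad C(\nu)=\frac{2-D(\nu)}{\ln2}, \tag{7}$$

so that $C(\nu_*)=C_*$.

**Theorem 4 (general solution).** *Fix $c\in\mathbb R$ and $\varepsilon>0$, and take $m=m(c)$ in the limit (2).*

*(a) W.h.p., for every solution $J$ there is $\nu\in\mathcal A$ with $C(\nu)\ge c$ and $W_2(\nu_J,\nu)\le\varepsilon$.*

*(b) If $\nu\in\mathcal A$ and $C(\nu)>c$, then w.h.p. there is a solution with $W_2(\nu_J,\nu)\le\varepsilon$.*

The constant in Theorem 3(b) is

$$C_\gamma=\max\Big\{C(\nu):\ \nu\in\mathcal A,\ \ |a|\ge\gamma\textstyle\int|b|\,d\nu(b)\ \text{ on }\operatorname{supp}\nu\Big\}. \tag{8}$$

The intuition behind Theorem 4 is as follows. The expected number of supports that carry a solution with strengths near $\nu$ is about $2^{k(C(\nu)-c)}$. This count favors Gaussian strengths, but it can be dominated by rare samples. The strongest $sk$ connections convey about $mI(t_\nu(s))$ bits on the outputs, whereas selecting them provides only about $sk\Lambda\approx sm$ bits. This gives (6).

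Since $1-I(t)$ is of order $\sqrt{1-t}$ near $t=1$, the weakest fraction $\delta$ of the connections must carry a variance share of order at least $\delta^2$. Weak connections are therefore depleted, although they are not excluded.

## DISCUSSION

In the sparse limit, optimal dilution produces a linear pseudogap in the distribution of strengths. Theorem 2 does not rule out a hard gap at fixed $p$, but it shows that the relative width of any such gap tends to zero with $p$.

The conclusion of [5] that gap constraints are nearly as efficient as $\ell_0$ survives, for a different reason. The optimum does use weak connections. However, a gap with $\gamma<1$ costs only a bounded number of associations per connection, out of a total that grows like $\log_2(1/p)$. If the gap alone enforces the connection budget, which corresponds to $\gamma=1$, the cost per connection is unbounded.

Our results concern the existence of solutions and do not provide a learning rule that reaches Theorem 1. We also give no rate for the $o(1)$ term. Quantitative comparison with cortical data would require such a rate, together with an extension to biased activity and positive robustness.

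## APPENDIX

We first collect two general tools and identify the best admissible law. We then prove the two parts of Theorem 4 and deduce Theorems 1–3.

Several ingredients have precedents. Conditions of type (6) appear in Derrida's generalized random energy model [10]. Truncating a second moment under a planted law follows the pattern of [8,11]. The count of extreme rays combines the sign symmetry used in [12] with the planar projections used to analyze the simplex method [13]. The standard concentration, symmetrization and contraction inequalities can be found in [14].

**Reformulation and notation**

Put $\xi_j^\mu=(2y^\mu-1)(2X_j^\mu-1)$, $\xi_0^\mu=2y^\mu-1$ and $J_0=\sum_jJ_j-2h$. The $\xi_j^\mu$ are independent fair signs. Eq. (1) states that all *fields* $w\cdot\xi^\mu$ are positive, where $w=(J_0,J)$.

Throughout, $m=m(c)$, $L=\ln(N/k)$ and $\kappa=L^{-2}$. Unmarked norms are Euclidean. A quantity is *negligible* if it is $O(kL^{-C})$ for every fixed $C$. Stirling's formula gives, for $d=k+O(N^{4/5})$,

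$$\binom Nk\Big(\frac{em}{d}\Big)^d2^{-m}=e^{k(2-c\ln2+o(1))}, \tag{A1}$$

and the same holds with $\binom md$ in place of $(em/d)^d$.

**Preliminary results**

Consider $m'\in[m/2,m]$ rows $\sigma^\mu x^\mu\in\mathbb R^d$, with $d\le2k$. Here the $x^\mu$ are i.i.d. and the $\sigma^\mu$ are independent fair signs. Any i.i.d. symmetric rows can be represented in this way. The system is *solvable* if some $w$ makes all fields positive.

Fix $\varepsilon>0$ and a function $F$ of a fixed number of indicators of affine half-spaces. The inputs $x^\mu$ are *typical* if, for every choice of the half-spaces, the sample mean of $F$ is within $\varepsilon$ of its expectation.

**Lemma 1.** *The system is solvable with probability at most $2^{-m'}(em/d)^d$. It is solvable and has atypical inputs with probability at most $2^{-m'}e^{-bm}$, for some $b=b(F,\varepsilon)>0$ and large $N$.*

*Proof.* Given the inputs, at most $(em/d)^d=e^{o(m)}$ sign vectors are realizable [2]. The level sets of $F$ also have growth function $e^{o(m)}$. By the Vapnik–Chervonenkis inequality [15], the inputs are therefore atypical with probability $e^{-\Omega(m)}$. Multiply the two bounds. ∎

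**Lemma 2.** *Let $H\subset\{0,\dots,N\}$, and let $\mathcal K$ be a nonempty set of vectors with $\|w\|\le2$ and $|w_j|\le N^{-2/5}$ for $j\notin H$. Let $\psi$ be 1-Lipschitz. Replacing the columns of $\xi$ outside $H$ by independent standard Gaussians changes*
$$\mathbb E\inf_{w\in\mathcal K}\sum_\mu\psi(w\cdot\xi^\mu)$$
*by $O(N^{0.99}\ln N)$, uniformly in $H$, $\mathcal K$ and $\psi$.*

*Proof.* We use Lindeberg's method, as in [16]. Put $\epsilon=N^{-0.01}$ and note that $m\le N$. Smooth $\psi$ at scale $\epsilon$. Replace $\mathcal K$ by an internal $\epsilon$-net, of size $e^{O(N\ln N)}$. Replace the infimum by $-\epsilon\ln\sum_w\exp(-\epsilon^{-1}\sum_\mu\psi(w\cdot\xi^\mu))$.

Both matrices have expected operator norm $O(\sqrt N)$, so these three changes cost $O(\epsilon N\ln N)$. The third derivative of the resulting function with respect to an entry outside $H$ is $O(\epsilon^{-2}N^{-6/5})$. Exchanging at most $N^2$ entries, one at a time, costs a further $O(N^{0.82})$. ∎

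**The best admissible distribution**

Let $U_t=2\Phi(B_t/\sqrt{1-t})$, where $B$ is a Brownian motion. Then $U_t$ is a martingale, and

$$\mathbb EU_t=1,\qquad \mathbb E\,U_t\ln U_t=I(t)\ln2,\qquad \mathbb EU_t^2=1+\tfrac2\pi\arcsin t. \tag{A2}$$

With $Y=B_t/\sqrt{1-t}$, Itô's formula and symmetry give
$$I'(t)\ln2=\frac{1}{2(1-t)}\,\mathbb E\,\frac{\varphi(Y)^2}{\Phi(Y)\Phi(-Y)}.$$
Owen's identity [17], which can be checked by differentiation, reads
$$\Phi(y)\Phi(-y)=\frac{e^{-y^2/2}}{4K(y^2/2)},\qquad \frac1{K(r)}=\frac4\pi\int_0^1\frac{e^{-rx^2}}{1+x^2}\,dx.$$
Substituting it yields

$$I'(t)=\frac{g(t)}{\pi\ln2\,\sqrt{1-t}},\qquad g(t)=\mathbb EK(tZ^2/2). \tag{A3}$$

The function $g$ is smooth and increasing on $[0,1]$, with $g(0)=1$. Thus $I$ is strictly convex. Condition (6) near $s=0$ forces $a^2\le\pi\ln2$ on the support of every admissible law, and $\mathcal A$ is compact in $W_2$.

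Writing $f=I'$, Eq. (4) gives

$$a=f^{-1/2},\qquad \rho_*(a)=2f^{5/2}/f'. \tag{A4}$$

Letting $t\to1$ shows that $\rho_*(a)/a\to4g(1)^2/(\pi\ln2)^2$ as $a\to0$.

**Lemma 3.** *The function $y\mapsto\ln\rho_*(\sqrt y)$ is concave. Consequently,*

$$C(\nu)\le C_*-\mathrm{KL}(\nu\|\nu_*)/\ln2\qquad\text{for all }\nu\in\mathcal A. \tag{A5}$$

*Proof.* We first bound the derivatives of $g$. Let $\tau_i(r)$ be the moment of order $2i$ of the probability density proportional to $e^{-rx^2}/(1+x^2)$ on $[0,1]$. Then
$$K'=\tau_1K,\qquad K''=(2\tau_1^2-\tau_2)K,\qquad K'''=(6\tau_1^3-6\tau_1\tau_2+\tau_3)K.$$
A decreasing density is a mixture of uniform densities on intervals $[0,v]$, so $(2i+1)\tau_i=\mathbb Ev^{2i}$. Cauchy–Schwarz gives $5\tau_2\ge9\tau_1^2$ and $21\tau_1\tau_3\ge25\tau_2^2$. Using the first inequality in $K''$, and minimizing over $\tau_2$ in $K'''$, we obtain
$$K''\le\tfrac15\tau_1^2K,\qquad K'''\ge-\tfrac{39}{25}\tau_1^3K.$$
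Both $\tau_1$ and $\tau_1^2K$ decrease in $r$, since their derivatives are $\tau_1^2-\tau_2$ and $\tau_1K(3\tau_1^2-2\tau_2)$. At $r=0$ we have $K=1$, $\tau_1=4/\pi-1$ and $\tau_2=1-8/(3\pi)$. The first three moments of $Z^2/2$ are $1/2$, $3/4$ and $15/8$. Hence
$$g''\le0.0112,\qquad g'''\ge-0.06,\qquad 0.1366<g'(0)<0.1367,\qquad g''(0)>-0.002.$$
Integration over $[0,1]$ gives $g''\ge-0.062$, $0.104\le g'\le0.148$ and $1\le g\le1.148$. Put $x=1-t$, $u_i=x^ig^{(i)}/g$ and $z=1/(1+2u_1)$. Then

$$u_1\ge0.09x,\quad -0.062\le u_2\le0.0112x^2,\quad u_3\ge-0.06x^3,\quad 0.77\le z\le1. \tag{A6}$$

By (A4), the derivative of $\ln\rho_*$ with respect to $y=a^2=1/f$ equals $\Psi=f^2f''/f'^2-5f/2$. Since $y$ decreases with $t$, we need $\Psi'(t)\ge0$. Differentiation and (A3) give
$$\Psi'/f'=W+2Q-2Q^2-\tfrac52,$$
where
$$Q=\frac{ff''}{f'^2}=z^2+2z+4z^2u_2,\qquad W=\frac{f^2f'''}{f'^3}=6z^3+9z^2+z^3(12u_2+8u_3).$$
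With $P(z)=-2z^4-2z^3+3z^2+4z-\frac52$, this becomes
$$\Psi'/f'=P(z)-u_2z^2(16z^2+20z-8+32z^2u_2)+8z^3u_3.$$
By (A6), the expression in parentheses lies in $(0,28.4)$. Therefore $\Psi'/f'\ge P(z)-0.8x^2z^2$.

The polynomial $P$ is concave on $[0.77,1]$, with $P(0.77)>0.74$, $P(0.85)>0.79$ and $P(1)=0.5$. If $z\le0.85$, then $0.8x^2z^2<0.58<P(z)$. If $z\ge0.85$, we use $1-z\ge0.18xz$ to get $0.8x^2z^2\le25(1-z)^2$. The concave function $P(z)-25(1-z)^2$ is positive at $0.85$ and at $1$, and hence between them. This proves the first assertion.

Condition (6) says that $t_\nu\le t_{\nu_*}$, with equality at $s=1$. By the Hardy–Littlewood–Pólya majorization theorem, every concave function of $a^2$ has at least as large a mean under $\nu$ as under $\nu_*$. Applying this to $\ln[\rho_*(|a|)/(2\varphi(a))]$ gives $D(\nu)\ge\mathrm{KL}(\nu\|\nu_*)+D(\nu_*)$, which is (A5). ∎

**Necessary conditions: proof of Theorem 4(a)**

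***Step 1: No coordinate dominates.*** Write $\xi^\mu=\sigma^\mu x^\mu$, with all signs independent and fair. Since $\binom Nk2^{-m}=e^{o(m)}$, Lemma 1 shows that w.h.p. the inputs are typical on every support that carries a solution, with coordinate 0 included. This holds for any fixed $F$ and tolerance.

Let $w$ be a solution with $\|w\|=1$, so that $\sigma^\mu=\operatorname{sgn}(w\cdot x^\mu)$. All column means of $\xi$ are $o(1)$ w.h.p. Typicality then gives $\mathbb E[\operatorname{sgn}(w\cdot x)x_j]=o(1)$, uniformly in $j$ and $w$, where $x$ is a fresh input.

Let $a=|w_j|$ be the largest coordinate. The modulus of this expectation is at least $\frac12\mathbb P(|\sum_{i\ne j}w_ix_i|\le a)$. At most $10^4a^{-4}$ of the other coordinates exceed $a^2/100$ in modulus, and their signs can be chosen greedily so that their sum has modulus at most $a$.

The sum $R$ of the remaining terms is symmetric and satisfies $\mathbb P(|R|\le a)\ge a/2$. This follows from Chebyshev's inequality if its variance is at most $a^2/2$, and from the Berry–Esseen theorem otherwise. Requiring the two sums to have opposite signs shows that the expectation has modulus at least $2^{-10^4/a^4}a/8$. Hence $\|w\|_\infty=o(1)$.

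***Step 2: Every solution is nearly admissible.*** Fix $s,t\in(0,1)$ with $I(t)>s$. If $t_{\nu_J}(s)>t$, Step 1 provides a restriction $u$ of $w$ to at most $\lceil sk\rceil$ coordinates with $\|u\|^2=t+o(1)$. The variables $u\cdot x$ and $(w-u)\cdot x$ are then asymptotically independent Gaussians, with variances $t$ and $1-t$.

Approximate $\Phi(z/\sqrt{1-t})$ by a function $q(z)$ with finitely many steps, values in $(0,1)$, and $q(z)+q(-z)=1$. By (3) and typicality, we can fix $q$ and $\eta>0$ so that every such solution satisfies

$$\prod_\mu2q(\sigma^\mu u\cdot x^\mu)\ge2^{(s+\eta)m}. \tag{A7}$$

Given the inputs, the product has mean 1 for each $u$. As $u$ ranges over vectors with at most $\lceil sk\rceil$ nonzero entries, the vector $(q(u\cdot x^\mu))_\mu$ takes at most $\binom{N}{\lceil sk\rceil}e^{o(m)}=2^{sm+o(m)}$ values. Markov's inequality therefore excludes (A7) w.h.p.

Thus $t_{\nu_J}(s)\le I^{-1}(s)+o(1)$ for each $s$, uniformly over solutions. Since $I^{-1}(s)\to0$ as $s\to0$, the squared strengths are asymptotically uniformly integrable. It follows that $W_2(\nu_J,\mathcal A)=o(1)$, uniformly over solutions.

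***Step 3: Counting solutions near a given law.*** Fix $\nu\in\mathcal A$ with $C(\nu)<c$. By lower semicontinuity, there are $\eta,\delta\in(0,0.1)$ such that

$$D(\nu')\ge2-c\ln2+2\eta\qquad\text{whenever }W_2(\nu',\nu)\le5\delta. \tag{A8}$$

We will show that w.h.p. no solution has $W_2(\nu_J,\nu)\le\delta$.

For $H\ni0$ with $|H|\le N^{4/5}+1$, let $\mathcal K_H$ consist of the vectors $w=(J_0,J)$ with
$$\|J\|=1,\quad\|J\|_0\le k,\quad W_2(\nu_J,\nu)\le\delta,\quad\|w_H\|\le\delta,\quad |w_j|\le N^{-2/5}\ \ (j\notin H).$$
By Steps 1 and 2, w.h.p. every solution in question, once normalized, lies in some $\mathcal K_H$. In the rest of this step, $H$ is fixed and the columns outside $H$ are Gaussian.

Fix a set $S$ of $k$ columns outside $H$ and a set $R$ of $m-\lfloor k/L^2\rfloor$ rows. Call a vector supported on $H\cup S$ *proper* if $\|w_S\|=1$ and $\|w_H\|\le1$. For a unit vector $v\in\mathbb R^S$, let $E_v(\tau)$ be the event that some proper $w$ with $\angle(w_S,v)\le\delta$ has all fields on $R$ greater than $-\tau$. By rotation invariance, its probability does not depend on $v$.

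Two proper vectors whose $S$-parts form an angle of at least $\eta\delta$ disagree on a fresh input with probability bounded away from zero. Indeed, both $H$-contributions have modulus at most 2 with probability at least $1/2$. Independently, one Gaussian contribution exceeds $2$ and the other is below $-2$ with probability bounded below.

Two solutions never disagree on the sample. For typical inputs, the set of $v$ for which $E_v(0)$ holds therefore lies in a cap of radius $(1+\eta)\delta$. Let $V(r)$ be the normalized volume of a cap of radius $r$, so that $V((1+\eta)\delta)\le e^{\eta k}V(\delta)$. Averaging over $v$ and applying Lemma 1 with $d=k+|H|$ gives

$$\mathbb P(E_v(0))\le2^{-|R|}\big[e^{\eta k}V(\delta)(em/d)^d+e^{-bm}\big]. \tag{A9}$$

Adding $2\kappa v$ to the Gaussian part $g^\mu$ of every row maps $E_v(\kappa)$ into $E_v(0)$. The shifted law has density $\exp(2\kappa\sum_\mu v\cdot g^\mu-2\kappa^2m)$. Under this law, the sum exceeds $10m$ with probability at most $e^{-40m}$. Hence

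$$\mathbb P(E_v(\kappa))\le e^{20\kappa m}\,\mathbb P(E_v(0))+e^{-40m},\qquad \kappa m=o(k). \tag{A10}$$

Suppose that some $w\in\mathcal K_H$ supported on $H\cup S$ has all fields on $R$ greater than $-\kappa/2$. Then $E_v(\kappa)$ holds throughout the cap of radius $\delta$ around the direction of $w_S$. This cap lies in $\mathcal V=\{v:W_2(\nu_v,\nu)\le4\delta\}$. The probability that such a $w$ exists is therefore at most
$$\operatorname{vol}(\mathcal V)\,\mathbb P(E_v(\kappa))/V(\delta).$$

A standard Gaussian vector in $\mathbb R^k$ has independent direction and length, and its length is $(1+o(1))\sqrt k$ w.h.p. Sanov's theorem and (A8) thus give $\operatorname{vol}(\mathcal V)\le e^{-k(2-c\ln2+2\eta-o(1))}$. Also, $V(\delta)\ge e^{-O(k)}$, and there are $e^{o(k)}$ choices of $R$. Summing over $S$ and $R$ with (A1), (A9) and (A10), we obtain a total probability of at most $e^{-\eta k+o(k)}$, uniformly in $H$.

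Consequently, w.h.p. every $w\in\mathcal K_H$ has at least $k/L^2$ fields that do not exceed $-\kappa/2$.

***Step 4: Return to binary associations.*** Take $\psi(x)=\min\{(-x)_+,1\}$. For nonempty $\mathcal K_H$, Step 3 and Lemma 2 show that $\inf_{\mathcal K_H}\sum_\mu\psi(w\cdot\xi^\mu)$ has mean at least $k/(4L^4)$ in the binary model. Changing one row changes this infimum by at most 1. By the bounded differences inequality, it vanishes with probability at most $\exp(-N^{1-o(1)})$. There are only $\exp(O(N^{4/5}\ln N))$ sets $H$, so w.h.p. no solution has $W_2(\nu_J,\nu)\le\delta$.

The laws in $\mathcal A$ at distance at least $\varepsilon/2$ from $\{\nu\in\mathcal A:C(\nu)\ge c\}$ form a compact set. Cover it with finitely many balls, each of half the radius just excluded. Together with Step 2, this proves Theorem 4(a). ∎

**Existence of solutions: proof of Theorem 4(b)**

Let $\nu\in\mathcal A$ have $D(\nu)<\infty$. For $\theta\in(0,1)$, let $\nu_\theta$ be the law of $\operatorname{sgn}(a)\sqrt{(1-\theta)a^2+\theta}$, where $a\sim\nu$. Then

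$$t_{\nu_\theta}(s)=(1-\theta)t_\nu(s)+\theta s,\qquad D(\nu_\theta)=D(\nu)-\int\ln\frac{(1-\theta)|a|}{\sqrt{(1-\theta)a^2+\theta}}\,d\nu. \tag{A11}$$

Since $D(\nu)<\infty$ and $\mathbb E|Z|^{-1/2}<\infty$, the function $\ln|a|$ is $\nu$-integrable. Thus $D(\nu_\theta)$ is finite and tends to $D(\nu)$ as $\theta\to0$, while $\nu_\theta\to\nu$. It therefore suffices to prove the following statement.

**Proposition.** *If $c<C(\nu_\theta)$, then w.h.p. there is a solution with $W_2(\nu_J,\nu_\theta)=o(1)$, all of whose nonzero normalized strengths are within $o(1)$ of $\operatorname{supp}\nu_\theta\cup[1,2]$.*

Steps 1–4 below use Gaussian entries. Steps 5 and 6 return to binary associations.

***Step 1: A planted law that counts supports.*** Let $\mathcal W$ be the set of unit vectors $w\in\mathbb R^{k+2}$ for which the numbers $\sqrt k\,w_j$ lie within $\varepsilon_N$ of $\operatorname{supp}\nu_\theta$ and have empirical law within $\varepsilon_N$ of $\nu_\theta$. Let $\varepsilon_N\to0$ slowly enough that a normalized i.i.d. sample from $\nu_\theta$ belongs to $\mathcal W$ w.h.p. The data processing inequality gives
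$$\operatorname{vol}(\mathcal W)\ge e^{-k(D(\nu_\theta)+o(1))}.$$
Uniformly over $w\in\mathcal W$ and $T\subset[k]$ with $|T|=sk$, the share $t=\|w_T\|^2$ satisfies

$$t\le(1+o(1))\,t_{\nu_\theta}(s)\le3s,\qquad 1-t\ge\theta(1-s)/2. \tag{A12}$$

For small $s$, the first bound holds because $t_{\nu_\theta}(s)/s$ tends to the maximum of $a^2$ on $\operatorname{supp}\nu_\theta$.

Let $G$ be an $m\times(k+2)$ standard Gaussian matrix, whose last two columns are auxiliary. A *corner* is a set $A$ of $k+1$ rows, together with a vector $w\in\mathcal W$, such that

$$G_Aw=0,\qquad Gw\ge0,\qquad \lambda^{\top}G_{A,[k]}=0\ \text{ for some }\lambda\in(0,\infty)^A. \tag{A13}$$

Almost surely there are at most two corners. To see this, note that the functional $x\mapsto\lambda^\top G_Ax$ depends only on the last two coordinates of $x$. It vanishes at its own corner and is strictly positive at every other corner. The planar projections of three corners would satisfy a nontrivial linear relation, in which we may take two coefficients to be nonnegative. The functional of the third corner forces these two coefficients to vanish. Either of the other functionals then forces the third to vanish, a contradiction.

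The kernel of $G_A$ is a uniformly random line. Changing the signs of rows of $G_A$ preserves this line, so given the line, the last condition in (A13) has probability $2^{-k}$. The mean number of corners is therefore
$$n_0=4\binom m{k+1}2^{-m}\operatorname{vol}(\mathcal W).$$
By (A1) and $c<C(\nu_\theta)$,

$$\binom Nk n_0\ge e^{\Omega(k)}. \tag{A14}$$

Let $\Pi^0$ be the law whose density relative to the Gaussian law is the number of corners divided by $n_0$. This density is at most $2/n_0$ and is symmetric in the first $k$ columns. To sample from $\Pi^0$, choose $A$ and $w\in\mathcal W$ uniformly. Draw $G_A$ conditioned on having kernel $w$ and on the last condition in (A13). Draw the other rows independently, each conditioned on having a positive field.

***Step 2: Densities of subsets of columns.*** Let $T\subset[k]$ have size $j=sk$, and let $R_T$ be the density of $G_T$ under $\Pi^0$, relative to the Gaussian law. For $0<\beta\le1$, write $\mathcal D_\beta(R)=\beta^{-1}\ln\mathbb E R^{1+\beta}$, with Gaussian expectation. This Rényi divergence increases with $\beta$ and is additive over independent rows. We claim that

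$$\mathcal D_\beta(R_T)\le\sup_{w\in\mathcal W}\Big[m\,\mathcal D_\beta(U_t)+\frac{k+1}2\ln\frac1{1-t}\Big]+j\ln4+\ln(k+2), \tag{A15}$$

where $t=\|w_T\|^2$. By Jensen's inequality, it suffices to prove this for fixed $A$ and $w$.

A row outside $A$ has marginal density $2\Phi(w_T\cdot g_T/\sqrt{1-t})$, which is distributed as $U_t$. These rows give the first term.

Given its kernel, $G_A$ has the law of independent standard Gaussian rows in $w^\perp$, reweighted by $\Delta=|\det|/\mathbb E|\det|$, where the determinant is taken in $w^\perp$. This follows from rotation invariance and the ratio of the Wishart densities with $k+2$ and $k+1$ degrees of freedom. Before reweighting, $|\det|$ is a product of independent $\chi_i$ variables, $1\le i\le k+1$. From $\mathbb E\chi_i\,\mathbb E\chi_{i+1}=i$ we get $(\mathbb E\chi_i)^2\ge i^2/(i+1)$, and hence $\mathbb E\Delta^2\le k+2$.

The marginal density of $G_{A,T}$ under the planted law is a product $r_1r_2r_3$, with the following factors.

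- The restriction to $w^\perp$ contributes $r_1\le(1-t)^{-(k+1)/2}$.
- The reweighting contributes $r_2=\mathbb E[\Delta\mid G_{A,T}]$.
- The factor $r_3$ is $2^k$ times the probability of the last condition in (A13), given $w$ and $G_{A,T}$.

To bound $r_3$, let $E\subset\mathbb R^A$ be the orthogonal complement of the columns of $G_{A,T}$. It has dimension $k+1-j$. Rotations of $E$ preserve $w$, $G_{A,T}$ and the law of $G_A$ given these data. The left kernel of $G_{A,[k]}$ is therefore a uniformly random line in $E$.

The geometric Brascamp–Lieb inequality [18] states that
$$\int_E\prod_i f_i(x\cdot e_i)^{c_i}dx\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}$$
for $f_i\ge0$, unit vectors $e_i\in E$ and $c_i\geq 0$ with $\sum_ic_ie_ie_i^\top=\mathrm{Id}_E$. Take $\sqrt{c_i}\,e_i$ to be the projections of the coordinate vectors onto $E$, and take $f_i=\varphi\,\mathbf 1_{(0,\infty)}$. This shows that a standard Gaussian vector in $E$ has all coordinates positive with probability at most $2^{-\dim E}$. Hence $r_3\le2^j$.

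The Gaussian mean of $(r_1r_2r_3)^2$ is thus at most $(1-t)^{-(k+1)/2}4^j(k+2)$. Since $\mathcal D_\beta\le\mathcal D_1$, this proves (A15).

We also need the two bounds

$$\mathcal D_\beta(U_t)\le I(t)\ln2+\beta t,\qquad \mathcal D_\beta(U_t)\le\ln2-\sqrt{1-t}/\pi. \tag{A16}$$

For the first, use $U^{1+\beta}\le U+\beta U\ln U+\beta^2U\ln^2U$ for $0<U\le2$, together with $U\ln^2U\le(U-1)^2$ and (A2). The second follows from $\mathcal D_\beta(U_t)\le\ln\mathbb EU_t^2=\ln(2-\frac2\pi\arccos t)$.

Put $\delta_0=\theta/64$. By convexity of $I$ and Eqs. (6) and (A11), there is $\eta\in(0,0.1)$ such that
$$I(t_{\nu_\theta}(s))\le(1-\theta)s+\theta I(s)\le(1-5\eta)s\qquad(s\le1-\delta_0).$$
Fix $\beta=\eta/5$ and let $\omega_j=\ln\big(k^2\binom kj\big)$. The bound $\binom kj\le e^{xj}(1+e^{-x})^k$ with $x=\sqrt L$ shows that $\omega_j\le j\sqrt L+\text{negligible}$. By Markov's inequality, $\ln R_T\le\mathcal D_\beta(R_T)+\omega_j/\beta$, except with $\Pi^0$-probability $e^{-\omega_j}$.

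A union bound now shows that, w.h.p. under $\Pi^0$, $R_T\le b_{|T|}$ for all $T\subset[k]$, where

$$\ln b_j=\begin{cases}(1-2\eta)jL+\text{negligible},&1-s\ge\delta_0,\\ jL-3k,&L^{-3/2}\le1-s<\delta_0,\\ \ln(2/n_0),&1-s<L^{-3/2}.\end{cases} \tag{A17}$$

For the first line, use (A12), the first bound in (A16), and $m\ln2=(1+o(1))kL$. The other terms of (A15) are $O(j)+\ln(k+2)$ in this range.

For the second line, put $\delta=1-s$. The second bound in (A16) gives
$$\ln R_T\le kL-\tfrac14kL\sqrt{\theta\delta}+O(k\ln L)\le jL-\tfrac18kL\sqrt{\theta\delta}+O(k\ln L),$$
and $L\sqrt\delta\ge L^{1/4}\gg\ln L$. The third line is the pointwise bound on the density of $\Pi^0$.

***Step 3: Adding a margin.*** Let $\Gamma=\mathrm{Id}+\kappa\mathbf 1\mathbf 1^\top/m$. Let $\Pi$ be the law of $G'=\Gamma G_{[k]}$, where $G\sim\Pi^0$, and denote its marginal densities by $R'_T$. With $z_i=m^{-1/2}\sum_\mu G_{\mu i}$, a change of variables gives
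$$R'_T(G'_T)\le R_T(G_T)\exp\Big(2\kappa\sum_{i\in T}z_i^2\Big).$$
Since $\mathbb Ee^{Z^2/4}=\sqrt2$, the event
$$R_T\le b_j,\qquad \sum_{i\in T}z_i^2>4(\ln b_j+j+\omega_j)$$
has $\Pi^0$-probability at most $e^{-\omega_j}$. Thus, w.h.p. under $\Pi$, $R'_T\le b'_{|T|}$ for all $T$. In the three ranges of (A17), $\ln b'_j$ can be taken to be, respectively,

$$(1-\eta)jL+\text{negligible},\qquad jL-2k,\qquad\ln(2/n_0)+o(k). \tag{A18}$$

For the planted $w$, the entries of $Gw$ are nonnegative and their mean tends to $\sqrt{2/\pi}$. Therefore $\Gamma Gw\ge\kappa/2$ w.h.p. The density of $\Pi^0$ is at most $2^m$, so a Gaussian tail bound shows that both auxiliary columns have norm at most $10\sqrt m$ w.h.p. Their weights are $O(k^{-1/2})$. Removing them leaves, for a constant $C_1$,

$$\big\|(\kappa/2-G'w_{[k]})_+\big\|^2\le C_1L. \tag{A19}$$

Let $\mathcal G$ be the set of $m\times k$ matrices that satisfy $R'_T\le b'_{|T|}$ for all $T$, and (A19) for some $w\in\mathcal W$. This set is invariant under column permutations, and $\Pi(\mathcal G)\to1$.

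***Step 4: The second moment.*** Now let $G$ be an $m\times N$ standard Gaussian matrix. For a set $S$ of $k$ columns, put $Y_S=R'_{[k]}(G_S)\,\mathbf 1\{G_S\in\mathcal G\}$. Then $\mathbb EY_S=\Pi(\mathcal G)$.

If $T=S\cap S'$ has size $j$, then $\mathbb E[Y_S\mid G_T]\le R'_T\,\mathbf 1\{R'_T\le b'_j\}$. Conditional independence gives $\mathbb EY_SY_{S'}\le b'_j$.

Two uniformly random supports share $j$ columns with probability at most $\binom kjp^j$. When $k-j<kL^{-3/2}$, this probability is also at most $e^{o(k)}/\binom Nk$. By (A14) and (A18), the average of $\mathbb EY_SY_{S'}$ over pairs of supports is at most
$$e^{\text{negligible}}(1+p^\eta)^k+2^ke^{-2k}+\frac{e^{o(k)}}{\binom Nkn_0}\le e^{\text{negligible}}.$$
By Cauchy–Schwarz, some $G_S$ lies in $\mathcal G$ with probability at least $e^{-y}$, where $y$ is negligible.

Let $\mathcal K$ be the set of vectors obtained by placing $w_{[k]}$, for $w\in\mathcal W$, on any $k$ of the $N$ inputs. The function
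$$\Theta(G)=\min_{v\in\mathcal K}\|(\kappa/2-Gv)_+\|$$
is 1-Lipschitz, and it is at most $\sqrt{C_1L}$ with probability at least $e^{-y}$. Gaussian concentration gives $\mathbb E\Theta\le\sqrt{C_1L}+\sqrt{2y}$. It follows that
$$\mathbb E\min_{v\in\mathcal K}\sum_\mu\big(\kappa/2-(Gv)_\mu\big)_+\le\sqrt m\,\mathbb E\Theta$$
is negligible.

***Step 5: Binary associations.*** By Lemma 2, the last expectation remains negligible with $\xi$ in place of $G$. Let $v$ be a minimizer in the binary model, with deficits $d_\mu=(\kappa/2-v\cdot\xi^\mu)_+$. Let $v^{(\mu)}$ be a minimizer when row $\mu$ is omitted.

Comparing the two minima gives $d_\mu\le(\kappa/2-v^{(\mu)}\cdot\xi^\mu)_+$. Since $v^{(\mu)}$ is independent of $\xi^\mu$, we have $\mathbb Ed_\mu^3=O(1)$. Hence
$$\mathbb E\|d\|^2\le\Big(\mathbb E\sum_\mu d_\mu\Big)^{1/2}\Big(\mathbb E\sum_\mu d_\mu^3\Big)^{1/2}$$
is negligible.

***Step 6: Correcting the remaining errors.*** At the outset, reserve $n=\lfloor k/L^{10}\rfloor$ columns of $\xi$, and call their matrix $\Xi$. Apply Steps 1–5 with $N-n$ inputs and $k-n$ connections. This changes $c$ and $L$ by only $o(1)$.

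Give the reserved inputs the strengths $(3/2+x_i)/\sqrt k$, where $x\in[-1/2,1/2]^n$. Let $\zeta$ be the vector of fields at $x=0$. The reserved inputs add to each field a sub-Gaussian term with variance parameter $O(L^{-10})$. Therefore
$$\mathbb E\|(\kappa/4-\zeta)_+\|^2\le2\,\mathbb E\|d\|^2+me^{-\Omega(L^6)}.$$
In particular, w.h.p. $\|(\kappa/4-\zeta)_+\|\le\sqrt k\,L^{-12}$.

By the minimax theorem, some $x$ makes all fields positive provided that

$$\lambda\cdot\zeta+\frac{\|\Xi^\top\lambda\|_1}{2\sqrt k}>0\qquad\text{for all unit vectors }\lambda\ge0. \tag{A20}$$

We have $\lambda\cdot\zeta\ge\kappa\|\lambda\|_1/4-\sqrt k\,L^{-12}$. This is positive if $\|\lambda\|_1>\sqrt r$, where $r=k/L^{12}$.

For the remaining unit vectors $\lambda$, Khintchine's inequality gives $\mathbb E\|\Xi^\top\lambda\|_1\ge n/\sqrt3$. By symmetrization and contraction, the expected largest deviation from this mean is at most a constant times
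$$\mathbb E\sup_\lambda\lambda\cdot\Xi\mathbf 1\le\tau\sqrt r+\mathbb E\|(|\Xi\mathbf 1|-\tau)_+\|=O\Big(\sqrt{nr\ln(m/r)}\Big)=o(n),$$
where $\tau=\sqrt{2n\ln(m/r)}$. Thus w.h.p. $\|\Xi^\top\lambda\|_1\ge n/2$ for all these $\lambda$. Since $n/(4\sqrt k)\gg\sqrt k\,L^{-12}$, condition (A20) holds.

The resulting $J$ is a solution with $J_0=0$ and $\|J\|=1+o(1)$. Its $o(k)$ reserved strengths lie in $[1,2]/\sqrt k$. This proves the Proposition and Theorem 4(b). ∎

**Application to the constraints of the main text**

***$\ell_0$ case.*** By (A5), $\nu_*$ uniquely maximizes $C$ on $\mathcal A$, so Theorem 4 gives Theorem 1. If $\nu\in\mathcal A$ and $C(\nu)\ge C_*-\delta$, then $\mathrm{KL}(\nu\|\nu_*)\le\delta\ln2$. Admissible laws have uniformly bounded support, so Pinsker's inequality makes $W_2(\nu,\nu_*)$ uniformly small as $\delta\to0$. Theorem 4(a) and the limit stated after (A4) give Theorem 2. ∎

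***$\ell_0$ + sign case.*** Changing the signs of columns preserves the law of $\xi$, so we may take all $g_j=1$. A law on $[0,\infty)$ has $\mathrm{KL}(\nu\|\nu_*)\ge\ln2$. Theorem 4(a), (A5) and compactness give the upper bound $C_*-1$.

The law with density $\rho_*$ is admissible and has $C=C_*-1$. Applied to this law with small $\theta$, the Proposition gives solutions whose nonzero strengths are all positive. This proves Theorem 3(a). ∎

***$\ell_0$ + gap case.*** The maximum in (8) is attained, by compactness and upper semicontinuity of $C$. It is finite, because $(\nu_*)_\theta$ satisfies the gap condition when $\theta$ is close to 1.

The laws with no mass in $0<|a|<\gamma\int|b|\,d\nu(b)$ form a closed set, which contains $\nu_J$ for every gap-constrained $J$. If $c>C_\gamma$, this set is disjoint from the compact set $\{\nu\in\mathcal A:C(\nu)\ge c\}$, whose members have no atom at zero. Theorem 4(a) then excludes solutions.

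If $c<C_\gamma$, take a maximizer $\nu$ in (8) and choose $\theta$ small enough that $c<C(\nu_\theta)$. Passing from $\nu$ to $\nu_\theta$ strictly increases the ratio of the smallest magnitude to the mean magnitude. The mean magnitude is at most 1, so strengths in $[1,2]$ also clear the gap strictly. The Proposition therefore gives a solution that satisfies the gap constraint.

It remains to estimate $C_\gamma$. Every admissible law has mean magnitude at least $1/\sqrt{\pi\ln2}>1/2$. A law allowed in (8) therefore puts no mass on $|a|<\gamma/2$, and (A5) gives
$$C_*-C_\gamma\ge-\log_2\nu_*(|a|\ge\gamma/2).$$
The right side is positive, and it is of order $\gamma^2$ for small $\gamma$.

For the matching bound, let $\bar y$ be the conditional mean of $a^2$ under $\nu_*$ on $|a|\le3\gamma$. Then $\bar y\sim9\gamma^2/2$ as $\gamma\to0$. On this interval, replace $a^2$ by $(a^2+\bar y)/2$ and keep the sign. This contraction preserves the second moment and admissibility, and for small $\gamma$ it makes all magnitudes exceed $\gamma$. It increases $D$ by at most
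$$\int_{|a|\le3\gamma}\ln\frac{6\gamma}{|a|}\,d\nu_*=O(\gamma^2).$$

Finally, for a law allowed in (8), the variable $|a|-\gamma\int|b|\,d\nu(b)$ is nonnegative and has mean at most $1-\gamma$. Its differential entropy is therefore at most $1+\ln(1-\gamma)$. Hence $C_\gamma\le\log_2(1-\gamma)+O(1)$, which completes the proof of Theorem 3(b). ∎
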